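# Minimax Word Banks for Importance Sampling of Word Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Chan, Zhang and Chen estimate small p-values of word counts by planting words, drawn from a distribution called the word bank, in simulated sequences. We ask how well this works when the bank is chosen as well as possible. Consider the event that a stationary Markov sequence with positive transition probabilities contains a word of a given pattern, and take as bank the law of the first word to appear. When the flanks are generated conditionally on the planted word, the normalized likelihood ratio is smaller in convex order than a unit exponential variable, for every pattern and sequence length. For a fixed background and words of length at most $m$, a slightly modified bank has relative variance at most $(1+o(1))\log m$. The customary bank can have relative variance of order $m$. For independent letters both of our bounds are sharp, even when the bank is optimized for each pattern. These two banks depend on the unknown p-value, but for independent letters and a weight matrix that counts a single letter we give an explicit bank with relative variance $O(\log m)$. We also find the worst-case optimum for a fixed number of rare words in long sequences of independent letters.**

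## 1. INTRODUCTION

The significance of a motif in a DNA or protein sequence is measured by the chance that a random sequence contains as many matches. Many analytical approximations are available, see Reinert et al. (2000), but they are hard to apply to large patterns whose words overlap. Chan, Zhang and Chen (2008) proposed to draw words from a *word bank*, insert them in a random sequence and correct by a likelihood ratio. For a single occurrence their method belongs to a family of samplers for unions of events, see Karp and Luby (1983), Frigessi and Vercellis (1985) and Naiman and Priebe (2001). These samplers draw from the background law conditioned on one of the events, which corresponds to what we call the flat bank. Owen et al. (2019) proved the sharp bound $(J+J^{-1}-2)/4$ on the relative variance of this scheme for $J$ events. Chan et al. aimed for nearly flat banks and gave conditions under which the relative variance is $e^{o(m)}$ as the word size $m$ grows.

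The bank is a free parameter, however, and flatness ignores the tendency of words to occur in clumps. We ask whether every pattern has a bank with uniformly bounded relative variance, and if not, how large the variance of the best bank can be. For independent letters the worst-case answer is $(1+o(1))\log m$. The upper bound, which also holds for Markov backgrounds when the flanks are conditioned on the inserted word, is given in Section 2. It comes from a comparison of the likelihood ratio with an exponential variable. The same comparison bounds the mean relative error uniformly over patterns and sequence lengths. The remaining results assume independent letters. In Section 3 we give patterns on which no bank does better. In Section 4 we construct an explicit bank for the repetitive weight matrix of Chan et al. Its relative variance is $O(\log m)$, while that of their tilted banks can be of order $\sqrt m$ or more. In Section 5 we treat a fixed number of occurrences of a rare pattern in a long sequence. The proofs are in the appendices.

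Our weights have a precedent in potential theory. Benjamini, Pemantle and Peres (1995) weighted the visits of a transient Markov chain to a set by its hitting distribution, and obtained a second moment bound with the sharp constant 2. The link between accumulated hazards and the exponential law is also classical, see Azéma (1972). Our problem differs in two respects. The variance of importance sampling is a negative moment of the weighted count, and is not controlled by a second moment. Also, on a finite horizon the classical weights depend on position, whereas one word bank has to serve all positions.

## 2. THE FIRST-WORD BANK

### *2.1 Word insertion*

Let $\mathbf s=s_1\cdots s_n$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with stationary law $\pi$ and transition probabilities $\sigma(xy)\ge\sigma_{\min}>0$. For a word $\mathbf v$ of length $\ell(\mathbf v)$, let
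$$P(\mathbf v)=\pi(v_1)\prod_{j<\ell(\mathbf v)}\sigma(v_jv_{j+1}),\qquad J_{\mathbf v}=n-\ell(\mathbf v)+1.$$
A pattern is a non-empty set $\mathcal V$ of words of length at most $m\le n$. Let $H$ be the event that some word of $\mathcal V$ occurs in $\mathbf s$, and let $p=P(H)$. We write $P_H$ and $E_H$ for probability and expectation given $H$.

Deleting a word that contains another word of $\mathcal V$ does not change $H$, and we assume that all such words have been deleted. For $1\le i\le J_{\mathbf v}$, let $I_{i,\mathbf v}$ indicate that $\mathbf v$ starts at position $i$. Let $W=\sum_{i,\mathbf v}I_{i,\mathbf v}$ be the number of occurrences, with overlaps allowed. When all words have length $m$, we write $J=n-m+1$ and $\mu=\sum_{\mathbf v\in\mathcal V}P(\mathbf v)$.

A word bank is a probability mass function $q$ on $\mathcal V$.

**ALGORITHM A′.**

1. Draw $\mathbf v$ from $q$, and then $i$ uniformly from $\{1,\dots,J_{\mathbf v}\}$.
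2. Place $\mathbf v$ at position $i$.
3. Extend it to the right with the Markov chain and to the left with the time-reversed chain.

Let $Q$ be the law of the output. Its likelihood ratio with respect to $P$ is
$$L_q=\sum_{i,\mathbf v}I_{i,\mathbf v}\,\frac{q(\mathbf v)}{J_{\mathbf v}P(\mathbf v)}.\tag{2.1}$$
The estimator $\hat p$ is the average of $1/L_q$ over $K$ independent runs. Define
$$Z_q=pL_q=\frac{dQ}{dP_H},\qquad R(q)=E_H(1/Z_q)=p^{-2}E(1/L_q;H).\tag{2.2}$$
Then $E_HZ_q=1$. If $L_q>0$ on $H$, the estimator is unbiased and $\mathrm{Var}(\hat p)/p^2=\{R(q)-1\}/K$. Otherwise $R(q)=\infty$. We call $R(q)-1$ the relative variance. The *flat bank* is $q_0(\mathbf v)=J_{\mathbf v}P(\mathbf v)/EW$, for which $L_{q_0}=W/EW$.

Algorithm A of Chan et al. differs only in generating the left flank, together with a dummy letter $s_0$, independently of $\mathbf v$. This multiplies the $(i,\mathbf v)$ term of (2.1) by $\pi(v_1)/\sigma(s_{i-1}v_1)$. Its likelihood ratio is therefore at least $L_q/\kappa$, where
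$$\kappa=\max_{x,y}\sigma(xy)/\pi(y).$$
Hence every upper bound on $R(q)$ holds for Algorithm A after multiplication by $\kappa$. For the transition matrix in their Example 2, $\kappa$ is about 1.2. For independent letters the two algorithms coincide.

### *2.2 Comparison with the exponential law*

At most one word of $\mathcal V$ starts at any position, so on $H$ there is a unique leftmost occurrence. The *first-word bank* is
$$q_*(\mathbf v)=P_H\{\text{the leftmost occurrence in }\mathbf s\text{ is a copy of }\mathbf v\}.\tag{2.3}$$
This is the law of the winner in Penney's race among the words of $\mathcal V$, see Li (1980), given that the race ends by time $n$.

Throughout, $\xi$ is exponential with mean 1. Convex functions on $(0,\infty)$ are extended to 0 by their limit, which may be $+\infty$.

**Theorem 1.** *For every pattern, every $n$ and every convex function $f$ on $(0,\infty)$,*
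$$E_Hf(Z_{q_*})\le Ef(\xi).\tag{2.4}$$
*Moreover $P_H\{Z_{q_*}\le x\}\le x$ for all $x>0$, and $R(q_*)\le1+\log n$.*

With $f(z)=(z-1)^+$, we see that $Q$ is within total variation distance $1/e$ of the zero-variance law $P_H$. With $f(z)=-\log z$, the relative entropy of $P_H$ with respect to $Q$ is at most Euler's constant $0.577\ldots$. The number of runs needed for a given accuracy is also bounded.

**Corollary 1.** *With the bank $q_*$, Algorithm A satisfies, for every pattern and every $n$,*
$$E|\hat p/p-1|\le\{\kappa(1+\log K)/K\}^{1/2}+2/K.$$
*For Algorithm A′ the same holds with $\kappa$ replaced by 1.*

### *2.3 A variance bound free of the sequence length*

Since $E(1/\xi)=\infty$, the comparison (2.4) does not bound the variance. What matters is where the lower tail of $Z_q$ is cut off. We control this with a defensive mixture in the sense of Hesterberg (1995). Let
$$M=m/\sigma_{\min},\qquad\epsilon=(2+\log M)^{-1},\qquad\bar q=(1-\epsilon)q_*+\epsilon q_0.\tag{2.5}$$

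**Theorem 2.** *There is an absolute constant $C$ such that, for every pattern of words of length at most $m$ and every $n\ge m$,*
$$R(\bar q)\le\log M+2\log(2+\log M)+C.$$

### *2.4 Example 1*

The flat bank alone can be far worse. Take independent, equally likely DNA bases, $m=2r$ and $n=2m$. Let $\mathbf u=\mathtt a^{r-1}\mathtt c$ and $\mathbf u'=\mathtt g^{r-1}\mathtt t$. Let $\mathcal V$ consist of the words of length $m$ that contain $\mathbf u$ or begin with $\mathbf u'$.

Distinct copies of $\mathbf u$ or $\mathbf u'$ cannot overlap. Bonferroni's inequalities therefore give, for large $m$,
$$p\le4m\,4^{-r},\qquad EW\ge\tfrac12m^24^{-r},\qquad P\{W=1\}\ge J4^{-r}(1-2n4^{-r})\ge m4^{-r}.$$
The last bound counts sequences that have no copy of $\mathbf u$ and a single copy of $\mathbf u'$, starting in $\{1,\dots,J\}$. Hence
$$R(q_0)\ge p^{-2}(EW)P\{W=1\}\ge m/32.$$

## 3. PATTERNS FOR WHICH NO BANK DOES BETTER

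From now on the letters are independent and identically distributed, and a distinguished letter $\mathtt a$ has probability $\alpha\in(0,1)$.

A bank helps by favoring words that tend to lie in small clumps. We therefore look for a pattern whose words carry no information about the extent of their clump. For large $m$, let $b$ be the largest integer for which
$$\delta:=(1-\alpha)^b\ge(\log m)^2/m.$$
A *break* is a run of $b$ letters none of which is $\mathtt a$. Let
$$\mathcal G_m=\{\mathbf v\in\mathcal X^m:\ v_1=v_m=\mathtt a\text{ and }\mathbf v\text{ contains no break}\}.\tag{3.1}$$

**Theorem 3.** *Let the letters be independent with a fixed law, let $\mathcal V=\mathcal G_m$, and let $m\to\infty$ with $2m\le n\le m^{O(1)}$. Then $p$ tends to zero faster than any power of $1/m$, and*
$$\inf_qR(q)=(1+o(1))\log m.$$
*Moreover $\inf_qE_Hf(Z_q)\to Ef(\xi)$ for every convex function $f$ on $(0,\infty)$.*

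Theorems 1–3 answer our question for independent letters. For every convex $f$,
$$\sup_{\mathcal V,n}\ \inf_q\ E_Hf(Z_q)=Ef(\xi),\tag{3.2}$$
and the single rule (2.3) is minimax for all these criteria at once. In particular, neither $1/e$ nor Euler's constant can be lowered in Section 2.2. For patterns whose words have length at most $m$,
$$\sup_{\mathcal V,n}\ \inf_q\ R(q)=(1+o(1))\log m.\tag{3.3}$$
Thus no rule for choosing banks gives Algorithm A uniformly bounded relative variance.

## 4. AN EXPLICIT BANK FOR A WEIGHT MATRIX

To illustrate clumping, Chan et al. used a position specific weight matrix whose score $S(\mathbf v)$ is the number of letters $\mathtt a$ in $\mathbf v$. For an integer $1\le t\le m$, the pattern is
$$\mathcal V=\{\mathbf v\in\mathcal X^m:S(\mathbf v)\ge t\}.\tag{4.1}$$
Their banks have the form $q_\theta(\mathbf v)\propto e^{\theta S(\mathbf v)}P(\mathbf v)$ on $\mathcal V$, with $\theta>0$.

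The rule (2.3) points the other way. Adjacent windows differ in score by at most 1, so the leftmost occurrence has score exactly $t$ unless it starts at position 1. Let $q_\partial$ be the background law of a word given $S=t$, and consider the bank $q=(q_0+q_\partial)/2$. If $W'$ is the number of windows with score exactly $t$ and $\mu'=P\{S=t\}$, then
$$L_q=\frac W{2J\mu}+\frac{W'}{2J\mu'}.$$
Both $\mu$ and $\mu'$ are binomial probabilities, so this sampler has no unknown constants.

**Theorem 4.** *Let the letters be independent and let $\mathcal V$ be given by (4.1).*

*(a) There is an absolute constant $C$ such that $R((q_0+q_\partial)/2)\le C\log m$ for all $\alpha$, all $t$ and all $n\ge m\ge2$.*

*(b) Fix $\alpha$ and $x>0$, and let $t=\lceil\alpha m+x\sqrt m\rceil$ and $n=m+\lfloor m/2\rfloor$. Then $\liminf_{m\to\infty}m^{-1/2}\inf_{\theta\ge0}R(q_\theta)>0$.*

## 5. SEVERAL OCCURRENCES

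Let $\mathcal V\subset\mathcal X^m$, let $N$ be the largest number of disjoint occurrences in $\mathbf s$, and let $p_c=P\{N\ge c\}$. Algorithm B of Chan et al. builds $\mathbf s$ from left to right. At each step where a word still fits, it appends a word from the bank with probability $\rho$. Otherwise it appends one background letter. As in their optimality analysis, we take $\rho=c/n$.

Summing over the possible sets of inserted words gives the likelihood ratio
$$L^B_q=\sum_{\mathcal F}\rho^{|\mathcal F|}(1-\rho)^{k(\mathcal F)}\prod_{(i,\mathbf v)\in\mathcal F}\frac{q(\mathbf v)}{P(\mathbf v)}.\tag{5.1}$$
Here $\mathcal F$ ranges over the families of disjoint occurrences, including the empty one, and $k(\mathcal F)$ is the number of positions in $\{1,\dots,J\}$ not covered by $\mathcal F$. The relative second moment of one run is
$$R_c(q)=p_c^{-2}E(1/L^B_q;N\ge c).$$

**Theorem 5.** *Let the letters be independent with a fixed law, fix $c\ge1$, and let $m\to\infty$ with $n\ge m^{4c+3}$. For any patterns $\mathcal V\subset\mathcal X^m$ with $n\mu\to0$,*
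$$\inf_qR_c(q)\le(1+o(1))\,c!\,(e/c)^c(\log m)^c.\tag{5.2}$$
*Equality holds when $\mathcal V=\mathcal G_m$ and $n\le m^{O(1)}$.*

The factor $c!(e/c)^c$ is the reciprocal of the limiting probability that exactly $c$ words are inserted.

## 6. DISCUSSION

The banks $q_*$ and $\bar q$ are defined through the conditioned sequence, and we do not claim that they can be evaluated more cheaply than $p$ itself. They show what word insertion can achieve and what a practical bank should imitate. Rough imitation is enough, since $q\ge\bar q/A$ implies $R(q)\le AR(\bar q)$ by (2.1). Theorem 4 reaches the logarithmic order explicitly for one family. We do not know an explicit construction for general weight matrices.

The lower bounds are proved for independent letters, for banks supported on the pattern and for the likelihood ratio estimators above. They do not apply to other Monte Carlo methods. We have not tried to optimize the exponent $4c+3$ in Theorem 5.

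## APPENDIX A: PROOFS OF THEOREM 1 AND COROLLARY 1

We use Chebyshev's sum inequality: if $a_1,\dots,a_J$ is non-increasing and $b_1,\dots,b_J$ is non-decreasing, then $\sum a_ib_i\le J^{-1}(\sum a_i)(\sum b_i)$.

*Proof of Theorem 1.* For $1\le i\le J_{\mathbf v}$, let
$$e_i(\mathbf v)=P\{\text{no occurrence starts before }i\mid I_{i,\mathbf v}=1\},\qquad w(\mathbf v)=J_{\mathbf v}^{-1}\sum_{i=1}^{J_{\mathbf v}}e_i(\mathbf v).$$
No word of $\mathcal V$ contains another, so an occurrence that starts before a copy of $\mathbf v$ also ends before that copy ends. The event defining $e_i(\mathbf v)$ is thus determined by $\mathbf v$ and the $i-1$ letters to its left. By stationarity, $e_i(\mathbf v)$ is non-increasing in $i$.

By (2.3), $q_*(\mathbf v)=J_{\mathbf v}P(\mathbf v)w(\mathbf v)/p$. Hence
$$Z:=Z_{q_*}=\sum_{i,\mathbf v}I_{i,\mathbf v}\,w(\mathbf v).\tag{A.1}$$
Since $e_1(\mathbf v)=1$, we have $Z\ge1/n$ on $H$.

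Let $Z^{(i)}$ be the part of the sum (A.1) that comes from occurrences starting at or after $i$. Fix $x>0$ and let
$$g_i(\mathbf v)=P\{Z^{(i)}\le x\mid I_{i,\mathbf v}=1\}.$$
Given $I_{i,\mathbf v}=1$, the variable $Z^{(i)}$ is the total weight of the occurrences in the first $n-i+1$ letters of a chain that begins with $\mathbf v$. Hence $g_i(\mathbf v)$ is non-decreasing in $i$. By the Markov property, $Z^{(i)}$ is conditionally independent of the letters to the left of $i$.

If the leftmost occurrence starts at $i$, then $Z=Z^{(i)}$. We decompose according to the leftmost occurrence and apply Chebyshev's sum inequality for each $\mathbf v$:
$$\begin{aligned}P(H\cap\{Z\le x\})&=\sum_{\mathbf v}P(\mathbf v)\sum_ie_i(\mathbf v)g_i(\mathbf v)\\&\le\sum_{\mathbf v}P(\mathbf v)w(\mathbf v)\sum_ig_i(\mathbf v)=E\sum_{i,\mathbf v}I_{i,\mathbf v}\,w(\mathbf v)\mathbf 1_{\{Z^{(i)}\le x\}}.\end{aligned}$$
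As $Z^{(i)}$ is non-increasing in $i$, the occurrences counted in the last sum form a final segment of all occurrences. If this segment is non-empty and begins at $i_0$, the sum equals $Z^{(i_0)}\le\min(Z,x)$. Off $H$ the sum is zero. Therefore
$$P_H\{Z\le x\}\le E_H\min(Z,x)\le x.\tag{A.2}$$

The first inequality in (A.2) says that $Z$ is "new better than used in expectation". The passage from this property to convex order is standard, see Barlow and Proschan (1975), and we recall it. Let $G(x)=E_H(Z-x)^+=1-E_H\min(Z,x)$. Except at finitely many points,
$$G'(x)=-P_H\{Z>x\}\le-G(x).$$
Since $G(0)=1$, it follows that $G(x)\le e^{-x}=E(\xi-x)^+$.

Given a convex $f$, choose a supporting line at each of the finitely many values of $Z$ on $H$, and let $f_1$ be the maximum of these lines. Then $f_1\le f$ and $f_1(Z)=f(Z)$ on $H$. Also $f_1$ is an affine function plus a non-negative combination of functions $(z-x)^+$. Since $E_HZ=E\xi$, we obtain $E_Hf(Z)\le Ef_1(\xi)\le Ef(\xi)$.

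Finally, for $y\ge1$, (A.2) gives
$$E_H\min(1/Z,y)\le1+\int_1^y\frac{du}u=1+\log y.\tag{A.3}$$
The choice $y=n$ gives $R(q_*)\le1+\log n$. $\Box$

*Proof of Corollary 1.* We truncate the weights as in Chatterjee and Diaconis (2018). Let $Q$ now be the law generated by Algorithm A and let $Y=dP_H/dQ$. Then $\hat p/p$ is an average of $K$ independent copies of $Y$, and $Y\le\kappa/Z$. By (A.2) and (A.3),
$$E_Q(Y;Y>\kappa K)=P_H\{Y>\kappa K\}\le1/K,$$
$$E_Q(Y^2;Y\le\kappa K)\le E_H\min(Y,\kappa K)\le\kappa(1+\log K).$$
Split $Y$ into its parts on $\{Y\le\kappa K\}$ and $\{Y>\kappa K\}$. The centered average of the first parts has mean absolute value at most its standard deviation. That of the second parts has mean absolute value at most $2/K$. For Algorithm A′, use $Y=1/Z$. $\Box$

## APPENDIX B: PROOF OF THEOREM 2

Let $\lambda=EW/M$. Some residue class of starting positions modulo $m$ contributes at least $EW/m$ to $EW$. For $i$ in this class, the event that an occurrence starts at $i$ involves only letters in positions $i,\dots,i+m-1$. Its probability given $s_1,\dots,s_{i-1}$ is at least $\sigma_{\min}$ times its unconditional probability.

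Hence $W$ stochastically dominates a sum of independent Bernoulli variables with total mean $\lambda$. This gives
$$p\ge1-e^{-\lambda}\ge\frac\lambda{1+\lambda},\qquad P\{W\le\lambda/2\}\le e^{-\lambda/8},\tag{A.4}$$
where the second bound is Chernoff's.

Let $Y=1/Z_{\bar q}$. Since $Z_{\bar q}=(1-\epsilon)Z_{q_*}+\epsilon pW/(M\lambda)$, we have on $H$
$$Y\le\frac1{(1-\epsilon)Z_{q_*}},\qquad Y\le\frac{M(1+\lambda)}{\epsilon W}.\tag{A.5}$$
Put $\Lambda=16\log(32M/\epsilon)$ and $y=M(1+\Lambda)/\epsilon$. If $\lambda\le\Lambda$, then $Y\le y$ on $H$.

If $\lambda>\Lambda$, then $p\ge1/2$, and $Y>y$ forces $W<(1+\lambda)/(1+\Lambda)\le\lambda/2$. By (A.4), (A.5) and the inequality $1+\lambda\le16e^{\lambda/16}$,
$$E_H(Y;Y>y)\le2M\epsilon^{-1}(1+\lambda)e^{-\lambda/8}\le32M\epsilon^{-1}e^{-\Lambda/16}=1.$$

In both cases, (A.3) and (A.5) give
$$R(\bar q)\le E_H\min(Y,y)+1\le\frac{1+\log y}{1-\epsilon}+1.$$
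The theorem follows because $\log y=\log M+2\log(2+\log M)+O(1)$ and $(1-\epsilon)^{-1}=1+(1+\log M)^{-1}$. $\Box$

## APPENDIX C: PROOF OF THEOREM 3

We use Harris's (1960) inequality, which states that increasing events of independent Bernoulli variables are positively correlated. Our Bernoulli variables are the indicators of the letter $\mathtt a$.

Let $\eta=\alpha\delta$. Then $\eta$ is of order $(\log m)^2/m$, and $b=O(\log m)$. Fix $\Gamma\ge1$ and call an integer $d$ *moderate* if $\log m\le d\le\Gamma/\eta$. Moderate integers are $o(m)$. All estimates below are uniform over moderate $d$ and over banks.

### *C.1 Breaks and islands*

Let $z_j$ be the probability that $j$ letters contain no break. For $j\ge b$, the first break ends at $j+1$ exactly when $j-b$ letters without a break are followed by $\mathtt a$ and then by a break. Thus $z_j-z_{j+1}=\eta z_{j-b}$. Harris's inequality gives $z_j\ge(1-\delta)^bz_{j-b}$, so
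$$\eta\le1-z_{j+1}/z_j\le\eta(1-\delta)^{-b}=(1+o(1))\eta,\qquad j\ge b.\tag{A.6}$$
Since $z_j\ge1-\delta$ for $j\le b$ and $b\eta\to0$, it follows that
$$z_{j+d}=(1+o(1))z_je^{-\eta d}\quad\text{uniformly for }j\ge0,\ 0\le d\le\Gamma/\eta.\tag{A.7}$$
Also $\mu=\alpha^2z_{m-2}\le(1-\eta)^{m-2-b}$. Hence $p\le n\mu$ tends to zero faster than any power of $1/m$.

Under both $P$ and $Q$, extend $\mathbf s$ in both directions by independent letters. This leaves the likelihood ratio unchanged. Occurrences are still counted only inside $\{1,\dots,n\}$.

An *island* is a maximal interval that begins and ends with $\mathtt a$ and contains no break. Its *slack* is its length minus $m$. Islands are disjoint, and every occurrence lies in an island of non-negative slack. An island is flanked by a break on each side. An island of slack $d\ge0$ therefore starts at a given site with probability $\nu_d=\delta^2\alpha^2z_{m+d-2}$. By (A.6) and (A.7),
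$$\nu_d\le\delta^2\mu(1-\eta)^d\ \text{ for all }d\ge0,\qquad\nu_d=(1+o(1))\delta^2\mu e^{-\eta d}\ \text{ for moderate }d.\tag{A.8}$$

Condition on $[x,x+m+d-1]\subset[1,n]$ being an island, with $d$ moderate. Its interior letters are then independent letters conditioned on the increasing event that there is no break. The $d-1$ pairs of sites $\{i,i+m-1\}$ with $x<i<x+d$ are disjoint and interior. If both sites of one pair carry $\mathtt a$, the island contains an occurrence. By Harris's inequality, it contains an occurrence with conditional probability at least
$$1-(1-\alpha^2)^{d-1}=1-o(1).\tag{A.9}$$

### *C.2 The slack under the two laws*

On $H$, let $D$ be the slack of the island containing the leftmost occurrence. If $D=d$, this island starts in $[1-d,J]$. Hence
$$P(H\cap\{D=d\})\le(J+d)\nu_d.$$
Summing over $d\ge0$ gives $p\le\delta^2\mu(J/\eta+\eta^{-2})=(1+o(1))J\delta^2\mu/\eta$.

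For the reverse bound, let $d$ be moderate and $1\le x\le J-d$. Consider the event that an island of slack $d$ starts at $x$ and contains an occurrence, and that no occurrence lies in $[1,x-b-1]$. The last condition involves letters disjoint from the island and its flanking breaks, and has probability at least $1-p$. On this event the island contains the leftmost occurrence, so the events for different $x$ are disjoint. With (A.8) and (A.9), we obtain
$$P(H\cap\{D=d\})=(1+o(1))J\delta^2\mu e^{-\eta d}.$$
Summing over moderate $d$ and using that $\Gamma$ is arbitrary, we find
$$p=(1+o(1))J\delta^2\mu/\eta,\qquad P_H\{D=d\}=(1+o(1))\eta e^{-\eta d}\ \text{ for moderate }d.\tag{A.10}$$

Now generate $\mathbf s$ from any bank. The inserted word begins and ends with $\mathtt a$. Its island therefore extends beyond it by independent amounts $F$ and $F'$ on the two sides, and their law does not depend on the word. Each equals 0 with probability $\delta$ and equals $j\ge1$ with probability $\eta z_{j-1}$. By (A.7), for moderate $d$ the sum $F+F'$ equals $d$ with probability
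$$r_d:=2\delta\eta z_{d-1}+\eta^2\sum_{j=1}^{d-1}z_{j-1}z_{d-j-1}=(1+o(1))\,d\eta^2e^{-\eta d}.\tag{A.11}$$
We have $D=F+F'$ unless some occurrence lies entirely to the left of the inserted word. This has probability at most $n\mu=o(\eta^2)$. Hence $Q\{D=d\}=(1+o(1))r_d$, and for every bank
$$E_H(Z_q\mid D=d)=\frac{Q\{D=d\}}{P_H\{D=d\}}=(1+o(1))\,\eta d.\tag{A.12}$$

### *C.3 Conclusion*

Take $\Gamma=1$. By (A.10), (A.12) and the conditional Jensen inequality,
$$R(q)\ge(1+o(1))\sum_{\log m\le d\le1/\eta}\frac{e^{-\eta d}}d=(1+o(1))\log m.\tag{A.13}$$
Theorem 2 supplies the matching upper bound.

For a general convex $f$, we may subtract a supporting line at 1 and assume $f\ge0$, because $E_HZ_q=E\xi=1$. Apply Jensen's inequality on $\{D=d\}$ for each $d$ with $1/\Gamma\le\eta d\le\Gamma$. Passing to the limit in the resulting Riemann sum gives
$$\liminf_{m\to\infty}\ \inf_qE_Hf(Z_q)\ge\int_{1/\Gamma}^\Gamma f(x)e^{-x}\,dx.$$
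Let $\Gamma\to\infty$ and combine with (2.4). $\Box$

## APPENDIX D: PROOF OF THEOREM 4

Let $q=(q_0+q_\partial)/2$ and $J_0=\lfloor m/2\rfloor+1$.

### *D.1 Part (a) for $J\le J_0$*

If $H$ occurs and $W'=0$, then every window has score above $t$. In that case $L_q\ge1/(2\mu)\ge1/(2p)$. On $\{W'\ge1\}\subset H$ we use $L_q\ge L_{q_\partial}/2$. By (2.2),
$$R(q)\le2R'+2,\tag{A.14}$$
where $R'$ is the relative second moment of the flat bank for the pattern $\{S=t\}$. Let $Q'$ be the law generated by that bank. Its estimator is proportional to $1/W'$, so Jensen's inequality gives
$$R'=\frac{E_{Q'}(W'^{-2})}{\{E_{Q'}(W'^{-1})\}^2}\le E_{Q'}(W'^{-2})\,(E_{Q'}W')^2.\tag{A.15}$$

Suppose that $\mathbf v$ is inserted at $i$. Let $x_l$ and $y_l$ indicate that $s_l=\mathtt a$ and $v_l=\mathtt a$ respectively. The windows starting at $i+j$ and $i-j$ have scores
$$t+\sum_{l=1}^j(x_{i+m-1+l}-y_l)\qquad\text{and}\qquad t+\sum_{l=1}^j(x_{i-l}-y_{m+1-l}).$$
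In total these expressions involve $J-1\le m/2$ distinct indicators $y_l$. At a configuration with $k$ ones, the density of their joint law with respect to independent Bernoulli$(t/m)$ variables is
$$\frac{P\{\mathrm{Bin}(m-J+1,t/m)=t-k\}}{P\{\mathrm{Bin}(m,t/m)=t\}}.$$
The largest atom of a binomial law with variance $s^2$ is within absolute constant factors of $(1+s^2)^{-1/2}$. The denominator is such a largest atom, and the variance in the numerator is at least half as large. The density is therefore bounded by an absolute constant $C_0$.

At the cost of a factor $C_0^3$ in (A.15), we may thus replace $W'$ by
$$\widetilde W=1+U(i-1)+U'(J-i).$$
Here $i$ is uniform on $\{1,\dots,J\}$, and $U,U'$ count the returns to zero of two independent random walks with the same step law. Let $\tau_1,\tau_2,\ldots\in\{1,2,\dots,\infty\}$ be independent copies of the return time, and put
$$\omega=J^{-1}E\min(\tau_1,J)\ge1/J.$$

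The partial sums of $\min(\tau_l,J)$ first reach $J$ at index $1+U(J-1)$, and are then at most $2J$. Wald's identity gives $E\{1+U(J-1)\}\le2/\omega$. Hence $E\widetilde W\le4/\omega$.

For $k\ge1$, let $\phi(r)=P\{\tau_1+\dots+\tau_k>r\}$. This is non-increasing in $r$, and
$$\sum_{r=0}^{J-1}\phi(r)=E\min(\tau_1+\dots+\tau_k,J)\le kJ\omega.$$
By Chebyshev's sum inequality,
$$P\{\widetilde W\le k\}\le J^{-1}\sum_{i=1}^J\phi(i-1)\phi(J-i)\le(k\omega)^2.$$
Summation by parts gives
$$E(\widetilde W^{-2})\le\sum_{k=1}^{J-1}\frac2{k^3}(k\omega)^2+J^{-2}\le\omega^2(3+2\log J).$$
Hence $R'\le16C_0^3(3+2\log J)$, and (A.14) proves the claim for $J\le J_0$.

### *D.2 Part (a) for $J>J_0$*

Cover the starting positions by $k=\lceil J/J_0\rceil$ consecutive blocks of $J_0$ positions, shifting the last block to the left so that it ends at $J$. Each position is covered at most twice. For the subsequence spanned by the windows of block $j$, let $H_j$ be the event of an occurrence and $L_j$ the likelihood ratio (2.1). Let $p_0=P(H_j)$. Then
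$$L_q\ge\frac1{2k}\sum_jL_j,\qquad E(1/L_j;H_j)=p_0^2R_0,$$
where $R_0=O(\log m)$ by D.1.

Let $G$ be the number of events $H_j$ that occur. By the inequality between arithmetic and harmonic means, on $H$
$$1/L_q\le2kG^{-2}\sum_{j:\,H_j\text{ occurs}}1/L_j.\tag{A.16}$$

Blocks whose indices differ by at least 4 use disjoint letters. The blocks $1,5,9,\dots$ are therefore independent, and
$$p\ge1-e^{-kp_0/4}\ge\min(kp_0,1)/5.$$
All but at most two of these blocks use letters disjoint from those of a given block $j$. On $H_j$ we thus have $G\ge1+X$, where $X\sim\mathrm{Bin}(k',p_0)$ is independent of block $j$ and $k'=(\lceil k/4\rceil-2)^+$. Since $k'+1\ge k/12$,
$$E(1+X)^{-2}\le E\frac2{(X+1)(X+2)}\le\frac2{(k'+1)^2p_0^2}\le\frac{288}{(kp_0)^2}.$$
This expectation is also at most 1. By (A.16), $E(1/L_q;H)\le576R_0\min(kp_0,1)^2$. Dividing by $p^2$ gives $R(q)=O(\log m)$.

### *D.3 Part (b)*

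Here $J=J_0$, and constants may depend on $\alpha$ and $x$. Let $\mathcal E$ be the event that one window has score $t$ and all others have smaller scores.

For $\theta\ge0$, a word of score $t$ satisfies $q_\theta(\mathbf v)/P(\mathbf v)\le1/\mu$. Hence $L_{q_\theta}\le1/(J\mu)$ on $\mathcal E$, and $R(q_\theta)\ge J\mu P(\mathcal E)$. The central limit theorem bounds $\mu$ away from zero. It remains to bound $\sqrt m\,P(\mathcal E)$ away from zero.

Write the score of window $i$ as $X+Y_i$, where $X$ counts the letters $\mathtt a$ among the $\lceil m/2\rceil$ sites common to all windows. The process $(Y_i)$ is independent of $X$. It is a random walk with symmetric, non-degenerate steps in $\{-1,0,1\}$. Such a walk stays strictly below its starting point for $r$ steps with probability at least $c_1(r+1)^{-1/2}$, for some $c_1>0$, see Feller (1971, Section XII.7).

Applying this on both sides of each $i$ and summing over $i$, we see that $(Y_i)$ has a unique maximum with probability at least $c_1^2$. By Kolmogorov's inequality, for a large constant $\Gamma$,
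$$P\{\max_i|Y_i-\alpha(J-1)|>\Gamma\sqrt m\}\le c_1^2/2.$$
So with probability at least $c_1^2/2$, the maximum is unique and $t-\max_iY_i$ is within $O(\sqrt m)$ of $EX$. Given such a path, the local central limit theorem shows that $X=t-\max_iY_i$ with probability at least a constant times $m^{-1/2}$. $\Box$

## APPENDIX E: PROOF OF THEOREM 5

### *E.1 The upper bound*

Divide $\mathbf s$ into $k=m^{2c+1}$ blocks of $h=\lfloor n/k\rfloor\ge m^{2c+2}$ letters, with fewer than $k$ letters left over. Let $q$ be the bank (2.5) for sequences of length $h$. By Theorem 2, its relative second moment $R_0$ under Algorithm A′ on one block is at most $(1+o(1))\log m$.

Let $p_0$ be the probability that a block contains an occurrence. Then $kp_0\le n\mu\to0$ and $p_0\ge1-(1-\mu)^{\lfloor h/m\rfloor}$. Therefore
$$p_c\ge\binom kcp_0^c(1-p_0)^k=(1+o(1))\frac{(kp_0)^c}{c!}\ge(1+o(1))\frac{(n\mu/m)^c}{c!}.\tag{A.17}$$

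Suppose that each of $c$ given blocks contains an occurrence. Keep in (5.1) only the families that have one occurrence in each of these blocks and no others. If $L_j$ is the ratio (2.1) for block $j$, then
$$L^B_q\ge(1-\rho)^n\{\rho(h-m+1)\}^c\prod_jL_j=(1+o(1))\Big(\frac c{ek}\Big)^c\prod_jL_j,$$
with the product over the given blocks. The blocks are independent. The event that at least $c$ blocks contain occurrences therefore contributes at most
$$(1+o(1))\binom kc\Big(\frac{ek}c\Big)^c(p_0^2R_0)^c$$
to $E(1/L^B_q;N\ge c)$. By (A.17), this is at most $p_c^2$ times the right side of (5.2).

On the rest of $\{N\ge c\}$ there are $c$ disjoint occurrences, of which either one is not contained in a block or two lie in the same block. The number of choices for their positions is $O(n^{c-1}(km+h))=O(n^cm^{-2c-1})$, and each choice has probability $\mu^c$.

Since $q\ge\epsilon q_0$, we have $L^B_q\ge(1-\rho)^n(\rho\epsilon/\mu)^c$ on $\{N\ge c\}$. The remaining contribution is thus
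$$O\big((n\mu)^{2c}(\log m)^cm^{-2c-1}\big),$$
which is $o(p_c^2)$ by (A.17). This proves (5.2).

### *E.2 The lower bound*

We use the notation of Appendix C with $\Gamma=1$. Put $\zeta=\delta^2\mu/\eta$, so that $\zeta\ge\mu/m$.

We first bound $p_c$. Let $\tau$ be the time at which the first word of $\mathcal G_m$ is completed in an infinite sequence. Greedy selection gives a largest family of disjoint occurrences. Hence $p_c=P\{\tau_1+\dots+\tau_c\le n\}$ for independent copies of $\tau$.

For $j\ge m$, the probability $P\{\tau=j\}=\sum_{\mathbf v}P(\mathbf v)e_{j-m+1}(\mathbf v)$ is non-increasing and at most $\mu$. For $j\ge2m$ it is therefore at most $P\{\tau\le2m\}/(m+1)$, which is $(1+o(1))\zeta$ by (A.10). Thus
$$p_c\le(1+o(1))\frac{(n\zeta)^c}{c!}+2cmn^{c-1}\mu^c=(1+o(1))\frac{(n\zeta)^c}{c!}.\tag{A.18}$$

For a vector $\mathbf d=(d_1,\dots,d_c)$ of moderate integers, let $A_{\mathbf d}$ be the event that exactly $c$ islands contain occurrences, with slacks $d_1,\dots,d_c$ from left to right. These events are disjoint subsets of $\{N\ge c\}$.

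There are $(1+o(1))n^c/c!$ increasing choices of starting sites in $[1,n-2m]$ that are at least $4m$ apart. For each choice, the prescribed islands and their flanking breaks involve disjoint letters. An occurrence in any other island must avoid all these letters, so one exists with conditional probability at most $n\mu$. By (A.8), (A.9) and (A.18),
$$\frac{P(A_{\mathbf d})}{p_c}\ge(1+o(1))\prod_{j=1}^c\eta e^{-\eta d_j}.\tag{A.19}$$

Now let $Q$ be the law generated by Algorithm B with any bank. The probability that some occurrence is disjoint from all inserted words is at most $n\mu$. The probability that two inserted words start within $4m$ of each other is at most $4mn\rho^2=O(m/n)$. Both bounds are $o(\eta^{2c})$.

Outside these two events, $A_{\mathbf d}$ requires exactly one inserted word in each of its $c$ islands, and no other insertions. The probability of exactly $c$ insertions is at most
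$$\binom nc\rho^c(1-\rho)^{n-(c+1)m}=(1+o(1))\frac{(c/e)^c}{c!}.$$
Given $c$ insertion sites at least $4m$ apart, the events that their islands have slacks $d_1,\dots,d_c$ depend on disjoint sets of background letters. By (A.11), uniformly in $q$ and $\mathbf d$,
$$Q(A_{\mathbf d})\le(1+o(1))\frac{(c/e)^c}{c!}\prod_{j=1}^cd_j\eta^2e^{-\eta d_j}.\tag{A.20}$$

The Cauchy–Schwarz inequality gives $E(1/L^B_q;A_{\mathbf d})\ge P(A_{\mathbf d})^2/Q(A_{\mathbf d})$. Summing over $\mathbf d$ and using (A.19) and (A.20),
$$R_c(q)\ge(1+o(1))\,c!\,(e/c)^c\Big(\sum_{\log m\le d\le1/\eta}\frac{e^{-\eta d}}d\Big)^c.$$
The sum is $(1+o(1))\log m$, as in (A.13). $\Box$
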